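# LONG GRADIENT MEMORY CAN SLOW FRANK-WOLFE DOWN: EXACT WORST-CASE EXPONENTS FOR STRONGLY CONVEX LOSSES WITH INTERIOR MINIMIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted averaging of gradients has been proposed as a remedy for the zigzagging of the Frank-Wolfe (FW) algorithm. We show that it can amplify the zigzag, and we determine the resulting loss in rate. For smooth strongly convex losses with an interior minimizer, step sizes $\ell/(k+k_0)$ with $\ell>1$, and regular averaging weights of order $k^{-\gamma}$ that are no smaller than the step sizes, the error is $\mathcal O(k^{\gamma-2})$. For each such schedule with $0<\gamma\le1$, a fixed problem in dimension $2\lfloor2/\gamma\rfloor+1$ attains this order at every iteration. For the long-term weights $2/(k+2)$, even $x^2/2$ on $[-1,1]$ is hard. From an interval of initial points, the error is of order $1/k$ on a positive fraction of the iterations, whereas vanilla FW has error at most $1/(2k^2)$.

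***Index Terms*—** Frank-Wolfe method, averaged gradients, lower bounds, resonance

## 1. INTRODUCTION

This paper concerns the problem

$$\min_{\mathbf x\in\mathcal X}f(\mathbf x)\tag{1}$$

with $f$ smooth and convex, $\mathcal X\subset\mathbb R^d$ convex and compact, and minimizer $\mathbf x^*$. The Frank-Wolfe (FW) method [2, 3] accesses $\mathcal X$ only by minimizing linear functions over it.

Zhang, Li and Giannakis [1] give the linear subproblem a weighted average of past gradients. They prove an $\mathcal O(1/k)$ rate for short-term (FW-SA), exponential (FW-EA) and long-term (FW-LA) averaging, and they observe milder zigzagging in experiments. FW-LA was subsequently studied as heavy-ball FW [4, 5]. The classical $\Omega(1/k)$ lower bounds [3, 6] cover these methods, but need a dimension that grows with $k$. They leave open the rate on a fixed problem.

For vanilla FW with predetermined steps, that rate is often better than $1/k$. It is $\mathcal O(1/k^2)$ when $f$ is strongly convex and $\mathbf x^*$ is interior [7], and $o(1/k)$ for every smooth convex loss on a uniformly convex set [8]. The recent lower bounds on strongly convex sets in [9, 10] are of order $1/k^2$, with an initialization or instance that depends on the horizon. The nearly $1/k$ bound of [11] concerns line search with a boundary minimizer. The closest negative result for averaged gradients that we know is O'Donoghue's four-cycle [12], which uses constant step sizes on a composite problem. None of these results determines whether the schedules of [1] retain the fast rates of vanilla FW.

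We settle this question for smooth strongly convex losses with an interior minimizer. Let the newest gradient receive a weight of order $k^{-\gamma}$, as made precise in Assumption 3.

i) The error is $\mathcal O(k^{\gamma-2})$. On this class of problems, the guarantees of FW-SA and FW-EA therefore improve to $\mathcal O(1/k^2)$.

ii) The guarantee of FW-LA cannot be improved to $o(1/k)$, even for $x^2/2$ on $[-1,1]$. We find the trajectory in closed form for all initial points in $(1/3,1)$.

iii) For every such schedule with $0<\gamma\le1$, one fixed problem, with condition number arbitrarily close to one, has error $\Omega(k^{\gamma-2})$ at every iteration. Returning the best iterate does not help.

**Notation.** Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\mathcal B^n$ is the closed unit ball of $\mathbb R^n$. The letters $c,C$ denote positive constants independent of $k$, which may change between occurrences.

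## 2. PRELIMINARIES

The method of [1] is listed as Alg. 1. Vanilla FW is the case $\delta_k\equiv1$.

> **Algorithm 1** FW with averaged gradients [1]
>
> Choose $\mathbf x_0\in\mathcal X$ and set $\mathbf g_0=\nabla f(\mathbf x_0)$. For $k=0,1,\dots$:
>
> 1. $\mathbf g_{k+1}=(1-\delta_k)\mathbf g_k+\delta_k\nabla f(\mathbf x_k)$
> 2. $\mathbf v_{k+1}\in\arg\min_{\mathbf v\in\mathcal X}\langle\mathbf g_{k+1},\mathbf v\rangle$
> 3. $\mathbf x_{k+1}=(1-\eta_k)\mathbf x_k+\eta_k\mathbf v_{k+1}$

**Assumption 1.** *(Loss.) On $\mathcal X$, the function $f$ is $\mu$-strongly convex with $\mu>0$, and $\nabla f$ is $L$-Lipschitz.*

**Assumption 2.** *(Interior minimizer.) The convex compact set $\mathcal X$ has diameter $D$ and contains a ball of radius $r>0$ centered at $\mathbf x^*$.*

**Assumption 3.** *(Schedule.) The step sizes are $\eta_k=\ell/(k+k_0)$ with $k_0\ge\ell>1$. For $k\ge1$, the weights satisfy $\delta_k\in(0,1]$ and*

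$$\delta_k=ak^{-\gamma}\big(1+\mathcal O(1/k)\big),\qquad a>0,\quad\gamma\in[0,1].$$

*For all large $k$, the ratio $\lambda_k:=\eta_k/\delta_k$ is nonincreasing and at most one.*

The value of $\delta_0$ is irrelevant, since $\mathbf g_1=\nabla f(\mathbf x_0)$. Assumption 3 covers the schedules in Table 1.

**Table 1.** Schedules and their worst-case orders under Assumptions 1 and 2.

| Method | $\delta_k$ | $\eta_k$ | Order of the error |
|---|---|---|---|
| FW | $1$ | $2/(k+2)$ | $k^{-2}$ |
| FW-SA | $4k/(4k+1)$ | $2/(k+2)$ | $k^{-2}$ |
| FW-EA | $\delta\in(0,1)$ | $2/(k+3)$ | $k^{-2}$ |
| Intermediate | $\eta_k^\gamma$ | $2/(k+2)$ | $k^{\gamma-2}$ |
| FW-LA | $2/(k+2)$ | $2/(k+2)$ | $k^{-1}$ |

For FW-LA, [1] also bounds the *generalized FW gap* $f(\mathbf x_k)-\Phi_k(\mathbf v_k)$ by $\mathcal O(LD^2/k)$, where

$$\Phi_k(\mathbf x)=\sum_{\tau=0}^{k-1}\frac{2(\tau+1)}{k(k+1)}\big[f(\mathbf x_\tau)+\langle\nabla f(\mathbf x_\tau),\mathbf x-\mathbf x_\tau\rangle\big].\tag{2}$$

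## 3. EXACT RATES WITH WEIGHTED AVERAGE GRADIENTS

This section gives the upper bound and then the two constructions that match it. All proofs are in the Appendix.

### 3.1. Averaged gradients as an oscillator

Define

$$h_k:=f(\mathbf x_k)-f(\mathbf x^*),\qquad s_k:=\max_{\mathbf v\in\mathcal X}\langle\mathbf g_k,\mathbf x^*-\mathbf v\rangle,\qquad V_k:=h_k+\lambda_ks_k.$$

For $\lambda_k=1$, $V_k$ is an energy of the type used in Hamiltonian descent [12, 13]. The factor $\lambda_k$ accommodates unequal weights and step sizes.

**Lemma 1.** *Under Assumptions 1–3, there are $k_1$ and $C_0$, depending only on the schedule, such that for $k\ge k_1$*

$$V_{k+1}\le V_k-\eta_k(h_k+s_k)+\tfrac12LD^2\eta_k^2,\qquad V_k\le\frac{C_0LD^2}{k}.\tag{3}$$

**Interpretation.** After the iterate passes $\mathbf x^*$, old gradients keep pushing it in the same direction, so it oscillates. Each step can add energy of order $\eta_k^2$, while forgetting removes a fraction of order $\delta_k$. These effects balance at $\eta_k^2/\delta_k$. The results below make this intuition rigorous.

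### 3.2. An upper bound

**Theorem 1.** *Under Assumptions 1–3, Alg. 1 satisfies*

$$f(\mathbf x_k)-f(\mathbf x^*)=\mathcal O\big(\eta_k^2/\delta_k\big)=\mathcal O(k^{\gamma-2}),$$

*with a constant depending on the schedule and on $L,\mu,D,r$.*

For $\delta_k\equiv1$ this is the known rate of vanilla FW [7, 8].

For $\gamma=0$ the exponent is sharp for a simple reason. If the subproblem returns boundary points, then eventually $\|\mathbf x_{k+1}-\mathbf x_k\|\ge r\eta_k/2$, so $\max\{h_k,h_{k+1}\}\ge\mu r^2\eta_k^2/32$. For $\gamma>0$, sharpness requires oscillations whose amplitude is an unbounded multiple of the step length.

### 3.3. Resonance of FW-LA

Let $T_j:=j(j+1)/2$ and $Q_j:=\lfloor j^4/4\rfloor$. In the next lemma, the subproblem returns one endpoint once, the other twice, the first three times, and so on forever.

**Lemma 2.** *Run FW-LA on $f(x)=x^2/2$ over $[-1,1]$, with $x_0\in(1/3,1)$. Every subproblem has a unique solution, and for $j\ge1$ and $T_{j-1}<k\le T_j$,*

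$$v_k=(-1)^j,\qquad x_k=(-1)^j\Big(1-\frac{Q_j}{k(k+1)}\Big).\tag{4}$$

**Theorem 2.** *In the setting of Lemma 2, where $f(x^*)=0$, the following hold.*

*i) At every $k=T_j$ with $j\ge1$, we have $f(x_k)>1/(k+3)$.*

*ii) If $k=T_{j-1}+\sigma j$ with $\sigma\in(0,1]$, then $kf(x_k)=(2\sigma-1)^2+\mathcal O(k^{-1/2})$.*

*iii) The generalized FW gap equals $\frac5{3k}+\mathcal O(k^{-3/2})$.*

*From the same initial point, vanilla FW with $\eta_k=2/(k+2)$ satisfies $f(x_k)\le1/(2k^2)$ for all $k\ge1$.*

Thus the error of FW-LA exceeds $1/(4k)$ on asymptotically half of the iterations. Both Theorem 3 and Corollary 1 of [1] are tight in order on this one problem. Resonant growth is known for other discontinuous maps [14], although we use no result from that literature.

The example extends to other standard settings, including the logistic loss used in [1].

**Corollary 1.** *FW-LA satisfies $\limsup_kk\,h_k>0$ on each of the following problems.*

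*i) $f(\mathbf x)=\|\mathbf x\|^2/2$ on $\mathcal B^d$, for any $d$, with $1/3<\|\mathbf x_0\|<1$.*

*ii) $f(x,z)=\frac12x^2+\frac12(z-2)^2$ on $[-1,1]^2$, with $x_0\in(1/3,1)$. Here the constraint is active.*

*iii) $f(x)=\frac12\ln(1+e^{-x})+\frac12\ln(1+e^x)$ on $[-R,R]$, with $x_0=R/2$ and $R>0$ sufficiently small.*

Part i) shows that the $o(1/k)$ theorem of [8] does not extend to FW-LA.

### 3.4. A lower bound at every iteration

In one dimension the iterates pass close to $x^*$ on every swing. To keep all of them far away, and to treat every $\gamma>0$, we make them rotate.

Prescribing a rotating trajectory and fitting a loss to it is an idea from the analysis of the heavy-ball method [15]; several frequencies appear in [16]. Here the rotation must slow down with $k$. We choose frequencies that are poorly approximated by rationals, so that distinct iterates stay about a step length apart. Their gradients can then be adjusted independently.

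**Lemma 3.** *Let Assumption 3 hold with $\gamma\in(0,1]$, and let $m=\lfloor2/\gamma\rfloor$ and $\epsilon\in(0,1)$. There are a symmetric matrix $\mathbf H$ with $\mathbf I\preceq\mathbf H\preceq(1+\epsilon)^2\mathbf I$, an integer $K\ge2$, and sequences $\mathbf y_k\in\mathcal B^{2m}$ and $\mathbf e_k\in\mathbb R^{2m}$, both tending to zero, with the following properties.*

*i) Started at $\mathbf y_0$ and given $\mathbf H\mathbf y_k+\mathbf e_k$ as its $k$th gradient, Alg. 1 on $\mathcal B^{2m}$ has unique subproblem solutions and produces $\{\mathbf y_k\}$.*

*ii) $\|\mathbf e_k\|<\epsilon\|\mathbf y_k-\mathbf y_n\|$ for all distinct $k,n\in\{0\}\cup\{K,K+1,\dots\}$.*

*iii) $\|\mathbf y_k\|^2\ge ck^{\gamma-2}$ for $k\ge K$.*

One additional coordinate separates the finitely many iterates that part ii) leaves out.

**Theorem 3.** *Fix a schedule satisfying Assumption 3 with $\gamma\in(0,1]$, and fix $\epsilon'>0$. There are a cylinder $\mathcal X=\mathcal B^{2\lfloor2/\gamma\rfloor}\times[0,M]$, a loss $f$ with $L/\mu\le1+\epsilon'$, a point $\mathbf x_0\in\mathcal X$, and $c>0$ such that Assumptions 1 and 2 hold, every subproblem has a unique solution, and*

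$$f(\mathbf x_k)-f(\mathbf x^*)\ge ck^{\gamma-2}\qquad\text{for all }k\ge1.$$

The problem and the constant $c$ depend on the schedule and on $\epsilon'$, but not on $k$. For $\gamma=1$ the dimension is five. In particular, no schedule $\eta_k=\ell/(k+\ell)$, $\delta_k=a/(k+a)$ with $a\ge\ell>1$ guarantees $o(1/k)$ on this class, even for its best iterate.

## 4. NUMERICAL ILLUSTRATION

Table 2 evaluates the closed-form trajectories behind Theorem 2 at the ends of three swings. At these iterations, the error of FW-LA is about $2k$ times that of vanilla FW.

**Table 2.** Error for $x^2/2$ on $[-1,1]$ with $x_0=1/2$.

| $k$ | FW | FW-LA |
|---|---|---|
| $55$ | $1.65\times10^{-4}$ | $1.77\times10^{-2}$ |
| $5{,}050$ | $1.96\times10^{-8}$ | $1.98\times10^{-4}$ |
| $500{,}500$ | $2.00\times10^{-12}$ | $2.00\times10^{-6}$ |

These examples do not contradict the gains reported on the datasets of [1]. In particular, they do not address a strongly convex set with $\nabla f(\mathbf x^*)\ne\mathbf 0$.

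## 5. CONCLUSIONS AND FUTURE WORK

Under Assumptions 1–3, a gradient memory of length about $k^\gamma$ costs exactly a factor of order $k^\gamma$ in the worst-case error. FW-SA and FW-EA retain the $1/k^2$ rate of vanilla FW. FW-LA can lose it on a scalar quadratic.

Two questions remain open. One is whether Theorem 3 holds in a dimension independent of $\gamma$. The other is whether it holds for quadratic losses, since the loss we construct is only guaranteed to have a Lipschitz gradient.

## 6. REFERENCES

[1] Y. Zhang, B. Li, and G. B. Giannakis, "Accelerating Frank-Wolfe with weighted average gradients," in *Proc. ICASSP*, 2021.

[2] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Research Logistics Quarterly*, vol. 3, pp. 95–110, 1956.

[3] M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," in *Proc. ICML*, 2013.

[4] B. Li, A. Sadeghi, and G. B. Giannakis, "Heavy ball momentum for conditional gradient," in *Proc. NeurIPS*, 2021.

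[5] D. Martínez-Rubio and S. Pokutta, "Beyond short steps in Frank-Wolfe algorithms," arXiv:2501.18773, 2025.

[6] G. Lan, "The complexity of large-scale convex programming under a linear optimization oracle," arXiv:1309.5550, 2013.

[7] E. Wirth, T. Kerdreux, and S. Pokutta, "Acceleration of Frank-Wolfe algorithms with open-loop step-sizes," in *Proc. AISTATS*, 2023.

[8] S. Pokutta, "Frank-Wolfe beyond 1/t convergence," arXiv:2604.28006, 2026.

[9] J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato, and S. Pokutta, "Lower bounds for Frank-Wolfe on strongly convex sets," arXiv:2602.04378, 2026.

[10] B. Grimmer and N. Liu, "Lower bounds for linear minimization oracle methods optimizing over strongly convex sets," arXiv:2602.22608, 2026.

[11] M. D. Canon and C. D. Cullum, "A tight upper bound on the rate of convergence of Frank-Wolfe algorithm," *SIAM Journal on Control*, vol. 6, 1968.

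[12] B. O'Donoghue, "Heavy-ball Frank-Wolfe can converge or cycle on the same problem depending on the split," arXiv:2612.18620, 2026.

[13] B. O'Donoghue and C. J. Maddison, "Hamiltonian descent for composite objectives," in *Proc. NeurIPS*, 2019.

[14] M. Arnold and V. Zharnitsky, "Pinball dynamics: Unlimited energy growth in switching Hamiltonian systems," arXiv:1303.5510, 2013.

[15] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," *Mathematical Programming*, 2025.

[16] D. Pasechnyuk-Vilensky and M. Takáč, "Two answers on heavy-ball dynamics," arXiv:2610.09912, 2026.

## APPENDIX

### A. Proofs for Sections 3.1 and 3.2

We first record three standard recursion estimates.

**Lemma 4.** *Let Assumption 3 hold, and let $\xi_k\ge0$ and $A,q>0$.*

*i) If $\xi_{k+1}\le(1-\eta_k)\xi_k+A\eta_k^2$ for $k\ge k_1$, then*

$$\xi_k\le\frac{\ell A}{\ell-1}\eta_k+\xi_{k_1}\prod_{i=k_1}^{k-1}(1-\eta_i),$$

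*and the product is $\mathcal O(k^{-\ell})$.*

*ii) Suppose that, for large $k$, $\xi_{k+1}\le\xi_k+Ak^{-q}$ always holds, and $\xi_{k+1}\le(1-q/k)\xi_k$ holds whenever $\xi_k\ge Ak^{-q}$. Then $\xi_k=\mathcal O(k^{-q})$.*

*iii) If $\gamma<1$ and $\xi_{k+1}\le(1-c\delta_k)\xi_k+C\delta_kk^{-q}$ for large $k$, then $\xi_k=\mathcal O(k^{-q})$.*

*Proof.* For i), put $A'=\ell A/(\ell-1)$. Since $\eta_{k+1}\ge\eta_k-\eta_k^2/\ell$, we have $\xi_{k+1}-A'\eta_{k+1}\le(1-\eta_k)(\xi_k-A'\eta_k)$. Iterate, and use $1-\eta_i\le e^{-\eta_i}$.

For ii), any bound $\xi_k\le A''k^{-q}$ with $A''\ge2^{q+1}A$ propagates for large $k$, because $(1-q/k)k^{-q}\le(k+1)^{-q}$.

Part iii) follows from ii) with $A=\max\{C,2C/c\}$, because $k\delta_k\to\infty$. □

In the next two proofs, translate so that $\mathbf x^*=\mathbf 0$, and write $\mathbf p_k=\nabla f(\mathbf x_k)$. Assumption 2 gives $\nabla f(\mathbf 0)=\mathbf 0$ and $s_k\ge r\|\mathbf g_k\|$.

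**Proof of Lemma 1.** Smoothness and the definition of $\mathbf v_{k+1}$ give

$$h_{k+1}\le h_k+\eta_k\langle\mathbf p_k,\mathbf v_{k+1}-\mathbf x_k\rangle+\tfrac12LD^2\eta_k^2,$$

$$s_{k+1}=-\langle\mathbf g_{k+1},\mathbf v_{k+1}\rangle\le(1-\delta_k)s_k-\delta_k\langle\mathbf p_k,\mathbf v_{k+1}\rangle.\tag{5}$$

Choose $k_1$ so that $\lambda_{k+1}\le\lambda_k\le1$ for $k\ge k_1$. Add $\lambda_k$ times (5) to the first inequality. The terms in $\mathbf v_{k+1}$ cancel, and $\langle\mathbf p_k,\mathbf x_k\rangle\ge h_k$ gives the first claim.

All gradients on $\mathcal X$ have norm at most $LD$, so $V_{k_1}\le\frac32LD^2$. Since $h_k+s_k\ge V_k$, Lemma 4 i) gives the second claim. □

**Proof of Theorem 1.** Lemma 1 covers $\gamma=1$. Let $\gamma<1$ and let $k$ be large. Note that $\lambda_k=\Theta(k^{\gamma-1})$ and $\eta_k\le\min\{\lambda_k,\delta_k\}$.

*Step 1: a preliminary bound.* We have

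$$\|\mathbf g_{k+1}-\mathbf p_{k+1}\|\le(1-\delta_k)\|\mathbf g_k-\mathbf p_k\|+LD\delta_k\lambda_k.$$

Lemma 4 iii) gives $\|\mathbf g_k-\mathbf p_k\|=\mathcal O(\lambda_k)$. By strong convexity, $\sqrt{2\mu h_k}\le\|\mathbf p_k\|\le s_k/r+C\lambda_k$. Hence

$$\sqrt{V_k}\le\sqrt{h_k}+\tfrac12(\lambda_k+s_k)\le C(s_k+\lambda_k).$$

Substituting in (3) yields

$$V_{k+1}\le V_k-\eta_k\big(c\sqrt{V_k}-C\lambda_k\big).$$

Thus $V_{k+1}\le V_k+C\lambda_k^2$ always. If $\sqrt{V_k}\ge2C\lambda_k/c$, then $V_{k+1}\le V_k-\frac c2\eta_k\sqrt{V_k}\le(1-2/k)V_k$, because $V_k\to0$. Lemma 4 ii) with $q=2-2\gamma$ gives $V_k=\mathcal O(\lambda_k^2)$. Consequently, $\|\mathbf x_k\|=\mathcal O(\lambda_k)$.

*Step 2: a corrected energy.* As is customary for damped oscillators, we add a cross term. Put $\chi_k=\langle\mathbf g_k,\mathbf x_k\rangle$. By Step 1, $|\chi_k|\le C_1\lambda_ks_k$ for some constant $C_1$. The updates give

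$$\chi_{k+1}=(1-\eta_k)\big[(1-\delta_k)\chi_k+\delta_k\langle\mathbf p_k,\mathbf x_k\rangle\big]-\eta_ks_{k+1}.$$

Using $\eta_k\le\min\{\delta_k,1/2\}$, we obtain

$$\chi_{k+1}-\chi_k\ge\tfrac12\delta_kh_k-2C_1\eta_ks_k-\eta_ks_{k+1}.$$

By (5) and $\|\mathbf p_k\|\le L\sqrt{2h_k/\mu}$,

$$\eta_ks_{k+1}\le\eta_ks_k+C\eta_k\delta_k\sqrt{h_k}\le\eta_ks_k+\tfrac14\delta_kh_k+C^2\eta_k^2.$$

Set $\kappa=1/(2+4C_1)$ and $W_k=V_k-\kappa\chi_k$. Then $\frac34V_k\le W_k\le\frac54V_k$. Combining the last two displays with (3), and using $\eta_k=\delta_k\lambda_k$, gives

$$W_{k+1}\le W_k-\frac\kappa4\delta_kh_k-\frac12\eta_ks_k+C\eta_k^2\le\Big(1-\frac\kappa5\delta_k\Big)W_k+C\eta_k^2.$$

Lemma 4 iii) with $q=2-\gamma$ completes the proof. □

### B. Proofs for Section 3.3

**Proof of Lemma 2.** Call $\{T_{j-1}+1,\dots,T_j\}$ block $j$. Define $v_k$ and $x_k$ by (4). We verify that the algorithm produces them.

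*Step 1: reduction to the ends of the blocks.* The identity $Q_j+Q_{j+1}=2T_j(T_j+1)$ shows that the formula for $x_k$ on block $j+1$ is also valid at $k=T_j$. It follows that

$$(k+1)(k+2)x_{k+1}=k(k+1)x_k+2(k+1)v_{k+1},\qquad k\ge0,$$

which is line 3 of Alg. 1. In terms of $G_k=k(k+1)g_k/2$, line 1 reads

$$G_1=x_0,\qquad G_{k+1}=G_k+(k+1)x_k.$$

By induction on $k$, it suffices to prove that this sequence satisfies $(-1)^jG_k<0$ on block $j$.

For $k\ge1$ with $T_{j-1}\le k\le T_j$,

$$(-1)^j(G_{k+1}-G_k)=k+1-Q_j/k.\tag{6}$$

The right side increases with $k$, so $(-1)^jG_k$ attains its maximum over block $j$ at an end of the block. Put

$$b_j=(-1)^{j+1}G_{T_j},\qquad\Delta_j=T_j+1-Q_j/T_j.$$

Then $(-1)^{j+1}G_{T_j+1}=b_j-\Delta_j$. It therefore suffices to prove

$$0<b_j<\Delta_j\qquad\text{for all }j\ge1.\tag{7}$$

From $(j^4-1)/4\le Q_j\le j^4/4$ we obtain

$$j+\tfrac12<\Delta_j\le j+1.\tag{8}$$

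*Step 2: the sum over one block.* Let $j\ge2$ and $n=(j^2-1)/2$. Summing (6) gives

$$b_j+b_{j-1}=Q_j\sum_{k=T_{j-1}}^{T_j-1}\frac1k-j(n+1).\tag{9}$$

Write $k=n+t$. The $j$ values of $t$ are symmetric about zero, with $\sum t^2=jn/6$ and $t^2\le n/2$. Pairing $t$ with $-t$ gives

$$\sum_k\frac1k=\frac1n\Big(j+\sum_t\frac{t^2}{n^2-t^2}\Big),\qquad\frac j{6n}\le\sum_t\frac{t^2}{n^2-t^2}\le\frac j{6n-3}.$$

Also $n(n+1)\le Q_j\le n(n+1)+\frac14$. The right side of (9) thus lies between $j(n+1)/(6n)$ and $j(n+5/2)/(6n-3)$. Hence

$$\frac j6\le b_j+b_{j-1}\le\frac j6+\frac j{j^2-2}.\tag{10}$$

*Step 3: proof of (7).* Starting from $b_1=x_0$, equation (9) gives

$$b_2=1-x_0,\qquad b_3=x_0-\tfrac13,\qquad b_4=\tfrac{79}{63}-x_0,$$

$$b_5=x_0-0.3292\ldots,\qquad b_6=1.4907\ldots-x_0,\qquad b_7=x_0-0.2604\ldots$$

All are positive for $x_0\in(1/3,1)$. For $j\ge8$, subtracting two instances of (10) gives

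$$b_j-b_{j-2}\ge\tfrac16-\tfrac7{47}>0.\tag{11}$$

So every $b_j$ is positive. For $j\ge2$, (8) and (10) now give $b_j<j/6+1<\Delta_j$. Finally, $b_1<1<\Delta_1$. □

**Proof of Theorem 2.** At $k=T_j$ we have $|x_k|=\Delta_j/(k+1)$, and $\Delta_j^2>2k$ by (8). Thus $f(x_k)>k/(k+1)^2\ge1/(k+3)$, which proves i).

For $k=T_{j-1}+\sigma j=j^2/2+(\sigma-\frac12)j$,

$$(-1)^j(k+1)x_k=k+1-Q_j/k=(2\sigma-1)j+\mathcal O(1).\tag{12}$$

Since $j^2=2k(1+\mathcal O(1/j))$, this proves ii).

Sum (12) within the block and use $|G_{T_{j-1}}|=\mathcal O(j)$. This gives $|G_k|=\sigma(1-\sigma)j^2+\mathcal O(j)$, so $k|g_k|=4\sigma(1-\sigma)+\mathcal O(1/j)$. By (2), the generalized gap equals

$$f(x_k)+|g_k|+\frac2{k(k+1)}\sum_{\tau<k}(\tau+1)f(x_\tau).$$

The first two terms total $1/k+\mathcal O(k^{-3/2})$. By ii), a complete block $i$ contributes $i/3+\mathcal O(1)$ to the sum, which is therefore $k/3+\mathcal O(\sqrt k)$. This proves iii).

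For vanilla FW, induction gives $x_k=-1/k$ for odd $k$ and $x_k=1/(k+1)$ for even $k\ge2$. □

**Proof of Corollary 1.** In i), the iterates stay on the line through $\mathbf x_0$ and follow (4). In ii), $z_k=1$ for $k\ge1$, and the first coordinate follows (4).

For iii), rescale the interval to $[-1,1]$ and multiply the gradients by $4/R$, which does not affect the subproblems. The gradient becomes $\frac2R\tanh(Rx/2)$. This differs from $x$ by at most $R^2|x|^3/12$.

Consider the trajectory (4) with $x_0=1/2$. By (7), (8), (10) and (11), both $b_j$ and $\Delta_j-b_j$ are at least $cj$. Hence $|G_k|\ge cj$ throughout block $j$. By (12), $|x_\tau|\le C/i$ on block $i$. Using the new gradients along this trajectory therefore changes $G_k$, for $k$ in block $j$, by at most

$$\frac{R^2}{12}\sum_{\tau<k}(\tau+1)|x_\tau|^3\le CR^2j.$$

For small $R$ no sign changes, so the rescaled iterates still follow (4). Strong convexity of the loss on $[-R,R]$ gives the claim. □

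### C. Proofs for Section 3.4

**Proof of Lemma 3.** Identify $\mathbb R^{2m}$ with $\mathbb C^m$, and write $\mathrm i$ for the imaginary unit.

*Step 1: the frequencies.* Since $m\ge2$ and $m-1>2(1-\gamma)/\gamma$, we can choose $\nu$ with

$$\nu>\frac1{m-1},\qquad\nu(1-\gamma)<\frac\gamma2.\tag{13}$$

Set $\omega_1=1$. There are $\omega_2,\dots,\omega_m\in[1,1+\epsilon]$ and $c_0>0$ such that

$$\max_{j\ge2}\operatorname{dist}(N\omega_j,\mathbb Z)\ge c_0N^{-\nu}\qquad\text{for all integers }N\ge1.$$

Indeed, the points of $[1,2]^{m-1}$ that violate this have measure at most $\sum_N(2c_0N^{-\nu})^{m-1}$. This is less than $\epsilon^{m-1}$ for small $c_0$.

Put $\boldsymbol\Omega=\operatorname{diag}(\omega_j)$, $\mathbf H=\boldsymbol\Omega^2$, and $\mathbf u(t)=m^{-1/2}(e^{\mathrm i\omega_jt})_{j=1}^m$. Then, for all $\theta$ and all $t>0$,

$$\|\mathbf u(\theta+t)-\mathbf u(\theta)\|\ge c\min\{t,t^{-\nu}\}.\tag{14}$$

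For $t\le\pi$, the first coordinate proves this. Otherwise write $t=2\pi(N+\sigma)$ with an integer $1\le N\le t$ and $|\sigma|\le1/2$. If $|\sigma|\ge c_0N^{-\nu}/4$, the first coordinate again suffices. If not, some $\omega_j(N+\sigma)$ is at distance at least $c_0N^{-\nu}/2$ from $\mathbb Z$, and coordinate $j$ suffices.

*Step 2: the trajectory.* For a parameter $B\ge1$, let

$$\beta_k=B\eta_k^{\gamma/2},\qquad\theta_k=\sum_{n<k}\beta_n,\qquad\mathbf u_k=\mathbf u(\theta_k),\qquad\rho_k=\frac{\eta_k\delta_k}{\beta_k^2}.$$

Define

$$\mathbf p_0=-\rho_1\mathbf u_1,\qquad\mathbf p_k=\frac{(1-\delta_k)\rho_k\mathbf u_k-\rho_{k+1}\mathbf u_{k+1}}{\delta_k}\quad(k\ge1),$$

$$\mathbf y_0=\mathbf H^{-1}\mathbf p_0,\qquad\mathbf y_{k+1}=(1-\eta_k)\mathbf y_k+\eta_k\mathbf u_{k+1},\qquad\mathbf e_k=\mathbf p_k-\mathbf H\mathbf y_k.$$

Then $\mathbf e_0=\mathbf 0$ and $0<\|\mathbf y_0\|\le\rho_1\le1$. With gradients $\mathbf p_k$, the averaged gradient is $\mathbf g_k=-\rho_k\mathbf u_k\ne\mathbf 0$ for $k\ge1$. The unique subproblem solution is $\mathbf u_k$, which proves i).

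In Steps 3 and 4, the constants $c,C$ and those in $\mathcal O(\cdot)$ are independent of $B$. The threshold for "large $k$" may depend on $B$. For large $k$,

$$\beta_k+\frac{\delta_k+\eta_k+1/k}{\beta_k^2}\le\frac C{B^2}.\tag{15}$$

*Step 3: the prescribed gradients are nearly those of a quadratic.* Let

$$R_k=\frac{\eta_k}{\beta_k},\qquad\phi_k=\theta_k+\frac{\beta_k}2,\qquad\tilde{\mathbf y}_k=R_k(\mathrm i\boldsymbol\Omega)^{-1}\mathbf u(\phi_k).$$

We claim that for large $k$,

$$\|\mathbf p_k-\mathbf H\tilde{\mathbf y}_k\|+\|\mathbf y_k-\tilde{\mathbf y}_k\|\le CB^{-2}\eta_k.\tag{16}$$

For the first norm, write

$$\mathbf p_k=-\frac{\eta_k}{\beta_k^2}(\mathbf u_{k+1}-\mathbf u_k)-\frac{\rho_{k+1}-\rho_k}{\delta_k}\mathbf u_{k+1}-\rho_k\mathbf u_k.$$

Since $\mathbf u_{k+1}-\mathbf u_k=\mathrm i\beta_k\boldsymbol\Omega\mathbf u(\phi_k)+\mathcal O(\beta_k^3)$, the first term is $\mathbf H\tilde{\mathbf y}_k+\mathcal O(\eta_k\beta_k)$. Assumption 3 gives $|\rho_{k+1}-\rho_k|\le C\rho_k/k\le C\rho_k\delta_k$, so the other terms are $\mathcal O(\rho_k)$. By (15), both errors are $\mathcal O(B^{-2}\eta_k)$.

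For the second norm, fix a coordinate with frequency $\omega$. Let $w_k$ be that coordinate of $\mathbf y_k$ divided by the same coordinate of $\mathbf u_k$. Then

$$w_{k+1}=q_kw_k+\eta_k,\qquad q_k=(1-\eta_k)e^{-\mathrm i\omega\beta_k}.$$

Define

$$\bar w_k=\frac{\eta_k}{1-q_k},\qquad\hat w_k=\frac{\bar w_{k+1}-\bar w_k}{1-q_k},\qquad E_k=w_k-\bar w_k+\hat w_k.$$

Substitution gives $E_{k+1}=q_kE_k+\hat w_{k+1}-\hat w_k$.

For large $k$, the formulas for $\eta_t,\beta_t,q_t$ are analytic in the complex disc $|t-k|\le k/2$. On this disc, $|\eta_t|$ and $|\beta_t|$ are within constant factors of $\eta_k$ and $\beta_k$, and $1-q_t=\mathrm i\omega\beta_t(1+o(1))$. Hence $|1-q_t|\ge c\beta_k$ and $|\bar w_t|\le C\eta_k/\beta_k$. Cauchy's estimate and (15) give

$$|\hat w_t|\le\frac{C\eta_k}{k\beta_k^2}\le CB^{-2}\eta_k\qquad\text{for }|t-k|\le k/4.$$

A second application of Cauchy's estimate gives $|\hat w_{k+1}-\hat w_k|\le CB^{-2}\eta_k^2$.

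Apply Lemma 4 i) to $|E_k|$. As $\ell>1$, the initial term is $o(\eta_k)$, so $|E_k|\le CB^{-2}\eta_k$ for large $k$. Thus $|w_k-\bar w_k|\le CB^{-2}\eta_k$.

Finally, $1-q_k=e^{-\mathrm i\omega\beta_k/2}\big(\mathrm i\omega\beta_k+\mathcal O(\beta_k^3+\eta_k)\big)$, so

$$\bar w_k=\frac{R_k}{\mathrm i\omega}e^{\mathrm i\omega\beta_k/2}+\mathcal O\Big(\eta_k\beta_k+\frac{\eta_k^2}{\beta_k^2}\Big).$$

Together with (15), this proves (16).

*Step 4: separation.* We show that for large $k$ and every $n>k$,

$$\|\tilde{\mathbf y}_k-\tilde{\mathbf y}_n\|\ge c\eta_k.\tag{17}$$

The sequence $R_k=B^{-1}\eta_k^{1-\gamma/2}$ decreases. Since $\omega_j\le2$ and $\|\mathbf u(t)\|=1$,

$$4\|\tilde{\mathbf y}_k-\tilde{\mathbf y}_n\|^2\ge(R_k-R_n)^2+R_kR_n\|\mathbf u(\phi_k)-\mathbf u(\phi_n)\|^2.$$

If $n-k\ge k\beta_k$, then $R_n/R_k\le(1+\beta_k/2)^{-1/2}$. Hence $R_k-R_n\ge cR_k\beta_k=c\eta_k$, and (17) holds.

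Otherwise $R_n\ge R_k/2$ and $\beta_k/2\le\phi_n-\phi_k\le k\beta_k^2$. By (13), $(k\beta_k^2)^{-\nu}\ge\beta_k$ for large $k$. Then (14) gives $\|\mathbf u(\phi_k)-\mathbf u(\phi_n)\|\ge c\beta_k$, and (17) again holds.

*Step 5: choice of $B$ and $K$.* By (16) and (17), for large $k$ and all $n>k$,

$$\max\{\|\mathbf e_k\|,\|\mathbf e_n\|\}\le CB^{-2}\eta_k,\qquad\|\mathbf y_k-\mathbf y_n\|\ge(c-CB^{-2})\eta_k,$$

with $c,C$ independent of $B$. Fix $B$ large, and then $K$ large. This gives ii) for indices at least $K$.

Both $\mathbf y_k$ and $\mathbf e_k$ tend to zero, while $\mathbf y_0\ne\mathbf 0$ and $\mathbf e_0=\mathbf 0$. Increasing $K$ therefore gives ii) for pairs containing the index $0$. Increasing it again gives $\|\mathbf y_k\|\ge R_k/2-C\eta_k\ge R_k/3$ for $k\ge K$, which proves iii). □

**Proof of Theorem 3.** Choose $\epsilon\in(0,1/16)$ with $(1+\epsilon)^2+16\epsilon\le(1+\epsilon')(1-16\epsilon)$, and apply Lemma 3.

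*Step 1: separating the early iterates.* For $\zeta\in(0,1)$, let $z_k$ be the iterates of Alg. 1 on $\frac12(z-\zeta)^2$ over $[0,1]$, from $z_0=0$. Put

$$\pi_k=\eta_0\prod_{i=1}^{k-1}(1-\eta_i),\qquad k\ge1.$$

This sequence is positive and strictly decreasing. By Lemma 1, there is $K'\ge K$, independent of $\zeta$, with $|z_k-\zeta|\le\pi_K/2$ for $k\ge K'$.

Choose $\zeta$ smaller than $\pi_K/2$ and than $\min_{1\le k\le K'}\delta_k\pi_k$. We may also require that no subproblem has a tie. Indeed, at a first tie $\zeta$ would equal a weighted average of iterates determined by a finite sequence of answers in $\{0,1\}$. This excludes only countably many values.

The first subproblem returns $1$. Inductively, for $2\le k\le K'$ the averaged gradient is at least $\delta_{k-1}\pi_{k-1}-\zeta>0$, so the subproblem returns $0$. Hence $z_k=\pi_k$ for $1\le k\le K'$. It follows that

$$z_1>z_2>\dots>z_{K-1}>\pi_K\ge z_n\qquad\text{for }n=0\text{ and all }n\ge K.$$

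Thus $|z_k-z_n|$ has a positive lower bound over distinct pairs with an index in $\{1,\dots,K-1\}$. The vectors $\mathbf e_k$ are bounded. For sufficiently large $M$, Lemma 3 ii) therefore shows that the points $\mathbf x_k=(\mathbf y_k,Mz_k)$ satisfy

$$\|\mathbf e_k\|<\epsilon\|\mathbf x_k-\mathbf x_n\|\qquad\text{for all }k\ne n.\tag{18}$$

They converge to $\mathbf x^*=(\mathbf 0,M\zeta)$, an interior point of $\mathcal X=\mathcal B^{2m}\times[0,M]$. None of them equals $\mathbf x^*$, because $z_k\ne\zeta$ for $k<K$ and $\mathbf y_k\ne\mathbf 0$ for $k\ge K$.

*Step 2: fitting the loss.* Let $r_k=\frac12\inf_{n\ne k}\|\mathbf x_k-\mathbf x_n\|>0$. The open balls with centers $\mathbf x_k$ and radii $r_k$ are disjoint and avoid $\mathbf x^*$. Define

$$\psi_k(\mathbf x)=\big\langle(\mathbf e_k,0),\mathbf x-\mathbf x_k\big\rangle\Big(\max\Big\{0,\,1-\frac{\|\mathbf x-\mathbf x_k\|^2}{r_k^2}\Big\}\Big)^2.$$

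This function is continuously differentiable, vanishes with its gradient outside its ball, and has $\nabla\psi_k(\mathbf x_k)=(\mathbf e_k,0)$. Inside the ball, with $t=\|\mathbf x-\mathbf x_k\|/r_k$, differentiation and (18) give

$$\|\nabla^2\psi_k(\mathbf x)\|\le(12t-4t^3)\frac{\|\mathbf e_k\|}{r_k}\le\frac{8\|\mathbf e_k\|}{r_k}\le16\epsilon.$$

The balls are disjoint, so every partial sum of $\sum_k\psi_k$ has a $16\epsilon$-Lipschitz gradient. As $\mathbf e_k\to\mathbf 0$, the series and its gradient converge uniformly, and the limit has the same property. Therefore

$$f(\mathbf y,z)=\tfrac12\langle\mathbf y,\mathbf H\mathbf y\rangle+\tfrac12(z-M\zeta)^2+\sum_{k\ge0}\psi_k(\mathbf y,z)$$

satisfies Assumption 1 with $\mu=1-16\epsilon$ and $L=(1+\epsilon)^2+16\epsilon$. Since $\nabla f(\mathbf x^*)=\mathbf 0$, Assumption 2 holds as well.

*Step 3: the run.* By construction,

$$\nabla f(\mathbf x_k)=\big(\mathbf H\mathbf y_k+\mathbf e_k,\ M(z_k-\zeta)\big).$$

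The subproblem over the cylinder splits into one over the ball and one over the interval. By Lemma 3 i), Step 1 and induction, Alg. 1 started at $\mathbf x_0$ has unique subproblem solutions and produces exactly $\{\mathbf x_k\}$.

For $k\ge K$, Lemma 3 iii) gives

$$f(\mathbf x_k)-f(\mathbf x^*)\ge\frac\mu2\|\mathbf y_k\|^2\ge ck^{\gamma-2}.$$

The finitely many earlier errors are positive, so decreasing $c$ extends the bound to all $k\ge1$. □
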